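# Near-Optimal Control of Unreliable Re-Entrant Pull Systems with Few Buffers per Machine and a Capacity Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fluid pull manufacturing system with any number of machines and part-types, on re-entrant routes of any length. Capacities and demands are exogenous random processes. They may be arbitrarily dependent, and are accessed by conditional simulation. The objective is the expected holding and shortfall cost, over a finite horizon or discounted.

We construct a control which, on machines faster by a factor $1+\epsilon$, costs at most $(1+\epsilon)J^*+\delta$, where $J^*$ is the optimal cost on the original machines. For fixed $\epsilon$, a bounded number of buffers per machine, and a bounded cost ratio $\kappa$, the computation is quasi-polynomial in the size of the system, the magnitudes of its data, and $1/\delta$. One has $\kappa=1$ if holding costs are non-decreasing along each route and do not exceed the shortfall cost. For most uniform scalings of the capacities, no extra speed is needed.

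The extra speed cannot be dropped in general. Even with one part-type, constant demand, and three buffers per machine, it is PSPACE-hard to distinguish an optimal cost of zero from one that is at least inverse-polynomial.

## 1 Introduction

A plant with unreliable machines must decide how far ahead of demand to work, and where to keep the resulting stock. If its routes revisit machines, it must also decide which buffer each machine should serve. Dynamic programming for this problem has one continuous state variable for every buffer. The purpose of this paper is to determine when the resulting exponential dependence on the size of the plant can be avoided.

Perkins and Kumar [1] solve the deterministic problem for a flow shop with non-decreasing holding costs, and for re-entrant lines whose last machine is the bottleneck. They ask about unrestricted costs, many part-types, and general re-entrant lines. They also ask for performance bounds for unreliable re-entrant lines whose buffers are aimed at target levels.

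Fluid control with machine failures was formulated by Kimemia and Gershwin [2]. The single machine is solved in Akella and Kumar [3] and Bielecki and Kumar [4]. For several machines there are dynamic programming characterizations, see Presman, Sethi and Zhang [5], and controls that are asymptotically optimal as failures and repairs become fast, see Sethi and Zhang [6]. For discrete closed queueing networks, Papadimitriou and Tsitsiklis [7] show that exact optimal control requires exponential time.

Worst-case guarantees under dependent demand come mainly from inventory theory. Levi et al. obtain a factor of two for one capacitated stage [8], and factors between two and three for uncapacitated serial systems [9]. The sampling schemes of Swamy and Shmoys [10] require a fixed number of decision epochs.

The closest methods are those of Cetin, Chen and Goldberg [11] and Zhang and Jaillet [12]. They evaluate a few iterations of a first-order method by nested simulation, only at the history that actually occurs. We take this idea from them. Their efficient guarantees have an additive error proportional to the horizon, and assume sparse columns or bounded per-stage Lipschitz constants. In a production line, a small error in each rate can accumulate both over time and along the route, and can far exceed the optimal cost.

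We overcome this with a small *capacity margin*, a device introduced in online scheduling by Kalyanasundaram and Pruhs [13]. Let $N$ bound the size of the system and the magnitudes of its data, let $K$ bound the number of buffers at a machine, and let $\kappa$ be the cost ratio of Section 2. Theorem 1 gives a control of speed $1+\epsilon$ and cost at most $(1+\epsilon)J^*+\delta$. For fixed $K$, $\kappa$ and $\epsilon$, it uses $(N/\delta)^{O(\log(N/\delta))}$ arithmetic operations and conditional simulations. The comparison is with all non-anticipative controls. We know of no earlier guarantee of this kind for re-entrant lines.

Theorem 2 shows that with a margin of only $1/N$, approximation within any factor is PSPACE-hard, already for $K=3$ and $\kappa=1$. Thus, for bounded $K$ and $\kappa$, the size of the margin separates PSPACE-hardness from quasi-polynomial time.

We proceed as follows. We put prices on machine sharing and, as in Rockafellar and Wets [14], on the use of future information. In each scenario the system then splits into deterministic flow shops, which are solved by minimum cuts. Exponential price updates, in the manner of Plotkin, Shmoys and Tardos [15], make these solutions nearly non-anticipative after logarithmically many rounds. The central step converts them into a feasible control, with a relative loss that depends on neither the route lengths nor the horizon. In this control, each operation receives a share of its machine and aims at a target.

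## 2 System Description

Each part-type has a route of operations $0,\ldots,\ell-1$. Operation $i$ is performed by machine $\sigma_i$, and moves material from buffer $b_i$ to buffer $b_{i+1}$. The supply in $b_0$ is unlimited. The last buffer $b_\ell$ is drained by demand at rate $d(t)\ge0$, and a negative level there is a shortfall. The level of $b_i$ is $x_i(t)$.

We suppress the part-type index. Sums over operations, and all costs, extend over all part-types. There are $L$ operations in total, and each machine performs at most $K$ of them.

If operation $i$ has its machine to itself at time $t$, it can run at rate $\mu_i(t)\ge0$. A failure sets the rates of a machine to zero. The vector $\mu(t)$ is right-continuous and piecewise constant, with $Q$ jumps in $(0,T]$.

The processes $\mu$ and $d$ are determined by a random *scenario* $\omega$, which the control does not influence. The observed history $\mathcal F_t$ includes their paths up to time $t$, and may include other information, such as forecasts. We assume a simulator which, given a history, draws a scenario from the conditional law. A simulator call, a reading from a scenario, or an elementary operation on real numbers counts as one step.

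A control $a(t)$ is *feasible at speed $v$* if:

(i) The shares $a_i(t)\ge0$ are progressively measurable.

(ii) $\sum_{i:\sigma_i=M}a_i(t)\le v$ for every machine $M$.

(iii) Under the production rates $u_i=a_i\mu_i$, one has $x_i(t)\ge0$ for $1\le i<\ell$.

Its cost is

$$J(a)=E\int_0^T e^{-\beta t}\Big[\sum_{i=1}^{\ell-1}c_ix_i(t)+c^+x_\ell^+(t)+c^-x_\ell^-(t)\Big]dt,$$

where $\beta$ and all cost coefficients are non-negative. Let $J^*(v)$ be the infimum at speed $v$, and $J^*:=J^*(1)$. Controls may use independent random numbers. By conditioning on them, one sees that this does not lower the infimum.

Let $N\ge2$ be an integer bounding $L$, $T$, $EQ$, all rates, all cost coefficients, and all $|x_i(0)|$.

Put $c_0:=0$, $c_\ell:=c^+$, $h_i:=c_{i+1}-c_i$, and, along each route, $H_j:=\sum_{i<j}h_i^+$. The *cost ratio* is the least $\kappa\ge1$ such that, for every part-type,

$$H_j\le\kappa c_j\quad(1\le j\le\ell),\qquad H_\ell\le\kappa c^-.$$

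We assume that it is finite, as it is when all costs are positive. If $c_1\le\cdots\le c_{\ell-1}\le c^+\le c^-$, then $\kappa=1$.

Define the cumulative demand, and the *position* and *surplus* of operation $i$, by

$$D(t):=\int_0^td,\qquad Y_i(t):=\sum_{j=i+1}^{\ell}x_j(0)+\int_0^tu_i,\qquad e_i(t):=Y_i(t)-D(t).$$

Condition (iii) says that $Y_0\ge Y_1\ge\cdots\ge Y_{\ell-1}$ on each route. We call such vectors *ordered*. Since $e_i=\sum_{j>i}x_j$, the cost rate is

$$C(e)=\sum_i h_ie_i+(c^++c^-)e_{\ell-1}^-. \tag{1}$$

**Lemma 1** *The function $C$ is a sum of convex functions of single coordinates. It is non-negative on ordered vectors, and $2N^2$-Lipschitz in the maximum norm. Moreover,*

$$C(e')\le C(e)+\sum_ih_i^+(e_i'-e_i)\quad\text{if } e\le e', \tag{2}$$

$$\sum_ih_i^+|e_i|\le\kappa\,C(e)\quad\text{if $e$ is ordered.} \tag{3}$$

**Proof:** The first claim and (2) follow from (1). Non-negativity and the Lipschitz bound follow from the expression in buffer levels. For (3), use $|e_i|\le\sum_{i<j<\ell}x_j+x_\ell^++x_\ell^-$. The left side is then at most $\sum_{j<\ell}H_jx_j+H_\ell(x_\ell^++x_\ell^-)$. □

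## 3 The Slotted System

Fix $\epsilon,\delta\in(0,1]$. Through Section 7, "polynomial" means polynomial in $N/\delta$. Set

$$\delta_0:=\delta/6,\quad G:=10N^5,\quad n:=\lceil GN/\delta_0\rceil,\quad \Delta:=T/n,\quad \eta:=\Delta/n.$$

Slot $s$ is the interval $[t_s,t_{s+1})$, where $t_s:=s\Delta$. We measure material in units of $\eta$, and put

$$U_i(s):=\lfloor\Delta\mu_i(t_s)/\eta\rfloor\le Nn,\qquad y_i^0:=\lfloor Y_i(0)/\eta\rfloor.$$

A *plan* for a scenario is an integer array $y_i(s)$, $0\le s\le n$, such that $y(0)=y^0$, each $y(s)$ is ordered, and

$$0\le y_i(s+1)-y_i(s)\le U_i(s). \tag{4}$$

A plan ignores machine sharing, and may depend on the whole scenario.

A *schedule of speed $v\le2$* is a real array $X$ such that $X(0)=y^0$, each $X(s)$ is ordered, and

$$0\le X_i(s+1)-X_i(s)\le\hat a_i(s)U_i(s),$$

where the numbers $\hat a_i(s)\ge0$ sum to at most $v$ at each machine. It is *causal* if $X(s+1)$ is determined by $\mathcal F_{t_s}$ and independent random numbers.

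The cost of a plan or schedule is

$$f(X):=\sum_{s=0}^{n-1}C\big(\eta X(s)-D(t_s)\big)\int_{t_s}^{t_{s+1}}e^{-\beta t}dt.$$

Every surplus here has magnitude at most $5N^2$. Hence $0\le f\le G$.

The next two lemmas pass between the slotted and the continuous system.

**Lemma 2** *For every non-randomized control $a$ feasible at speed 1, there is a plan $y^*$ which is also a non-randomized causal schedule of speed 1, with $Ef(y^*)\le J(a)+\delta_0$.*

**Proof:** Put $t_{-1}:=0$, and define

$$\tilde y_i(s):=\lfloor Y_i(t_{s-1})/\eta\rfloor,\qquad \bar a_i(s):=\Delta^{-1}\int_{t_{s-1}}^{t_s}a_i.$$

If $\mu$ has no jump in $(t_{s-1},t_s]$, then

$$\tilde y_i(s+1)-\tilde y_i(s)\le\bar a_i(s)(U_i(s)+1)+1\le\lfloor\bar a_i(s)U_i(s)\rfloor+3.$$

In any case this increment is at most $Nn+1$. Let $V(0):=0$, and let $V(s+1)-V(s)$ be $3$ if there is no such jump, and $Nn+3$ otherwise. Define

$$y_i^*(s):=\max_{s'\le s}\,[\tilde y_i(s')-V(s')].$$

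This array is integer, ordered and causal, and its increments lie in $[0,\bar a_i(s)U_i(s)]$. Also $\tilde y-V\le y^*\le\tilde y$, and $\eta V\le(3+QN)\Delta$. So for $t$ in slot $s$,

$$|\eta y_i^*(s)-D(t_s)-e_i(t)|\le(5+2Q)N\Delta. \tag{5}$$

The right side has mean at most $5N^2\Delta$. By Lemma 1, the expected costs differ by at most $G\Delta\le\delta_0$. □

**Lemma 3** *Every causal schedule $X$ of speed $v\le2$ yields a control, feasible at speed $v$, of cost at most $Ef(X)+\delta_0$.*

**Proof:** Let $\tilde Y(t)$ be the linear interpolation of the points $(t_s,\eta X(s))$. Call a time $t$ in slot $s$ *disturbed* if $\mu(t)\ne\mu(t_s)$. Let $V(t)$ be $2N$ times the measure of the disturbed times before $t$, so that $V\le2NQ\Delta$. Follow the trajectory

$$Y_i(t):=\max\Big\{Y_i(0),\ \max_{t'\le t}[\tilde Y_i(t')-V(t')]\Big\}.$$

It is adapted, ordered, Lipschitz and non-decreasing. Its rate is zero at disturbed times, because $\tilde Y_i$ has slope at most $2N$. At other times its rate is at most $\hat a_i(s)\mu_i(t)$. It is therefore feasible at speed $v$.

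Since $\tilde Y-V\le Y\le\tilde Y+\eta$, the bound (5) holds with $X$ in place of $y^*$. The cost estimate follows as before. □

## 4 The Priced Flow Shops

Let $W:=Nn^2$, so that $y_i^0\le y_i(s)\le y_i^0+W$ for every plan. The *profile* $\phi_s(y)$ of a plan in slot $s$ has two kinds of coordinates:

$$\phi_{s,i}(y):=\frac{y_i(s+1)-y_i(s)}{U_i(s)},\qquad \phi_{s,i,q}(y):=1\{y_i(s+1)\ge q\}\quad(y_i^0<q\le y_i^0+W).$$

Here $0/0:=0$, and $q$ is an integer. We call these the *share* and *level* coordinates. The full profile $\phi(y)=(\phi_s(y))_{s<n}$ lies in $[0,1]^F$, where $F:=nL(W+1)$.

Let $Z\subseteq[0,1]^{L(W+1)}$ consist of the vectors whose share coordinates sum to at most 1 at each machine. For the plan of Lemma 2,

$$\phi_s(y^*)\in Z,\quad\text{and $\phi_s(y^*)$ is $\mathcal F_{t_s}$-measurable.} \tag{6}$$

Plans treat each route as a flow shop with a separate machine for each operation. They can be optimized under arbitrary prices on the profile.

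**Lemma 4** *Given a scenario, a number $A$ and a vector $w\in\mathbb R^F$, a plan minimizing $Af(y)+w\cdot\phi(y)$ can be found in polynomially many steps.*

**Proof:** The objective is a sum of functions of single entries $y_i(s)$. It is therefore affine in the truth values of the statements $[y_i(s)\ge q]$. Fix such a statement as true if $q\le y_i^0$. Fix it as false if $q>y_i^0+W$, or if $s=0$ and $q>y_i^0$.

Plans correspond exactly to the assignments in which $[y_i(s)\ge q]$ implies each of

$$[y_i(s)\ge q-1],\quad[y_i(s+1)\ge q],\quad[y_{i-1}(s)\ge q],\quad[y_i(s-1)\ge q-U_i(s-1)],$$

whenever the indices exist. This is a minimum weight closure problem with polynomially many free nodes, which is solved by one minimum cut; see Picard [16]. □

All ties below are broken by a fixed rule.

## 5 The Prices

Choose the parameters

$$\gamma:=\frac1{\lceil10/\epsilon\rceil},\qquad \alpha:=\frac{\gamma}{\lceil K+\kappa/\gamma\rceil},\qquad \lambda:=\frac\alpha2,$$

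$$k:=\alpha^{-2}\Big\lceil4\ln\Big(2(F+1)\big(1+G/\delta_0\big)G/\delta_0\Big)\Big\rceil,$$

$$B:=\lambda\alpha k,\qquad A:=\frac{F+1}{\lambda k\delta_0},\qquad m:=\big\lceil(kFe^B)^2\big\rceil.$$

Then $k$, $\alpha k$ and $\gamma k$ are integers, $e^B$ is polynomial, and

$$\alpha\le\gamma,\qquad K\alpha\le\gamma,\qquad\kappa\alpha\le\gamma^2. \tag{7}$$

Let $\psi(x):=\cosh x$ on $[-B,B]$, continued along its tangents outside this interval. Then $|\psi'|\le\min(\psi,e^B)$, and $0\le\psi''\le\psi$ almost everywhere. In particular $\psi(x+h)\le e^{|h|}\psi(x)$, so Taylor's formula gives

$$\psi(x+h)\le(1+h^2)\psi(x)+h\psi'(x)\quad\text{for }|h|\le1/2. \tag{8}$$

We define a randomized procedure on a scenario $\omega$. It starts with $S^0:=0\in\mathbb R^F$. Round $r$, for $1\le r\le k$, has four steps.

1. Set the prices $w^r:=\psi'(\lambda S^{r-1})$, coordinate by coordinate.
2. Let $y^r$ be a plan for $\omega$ minimizing $A(1+\lambda^2)^rf(y)+w^r\cdot\phi(y)$.
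3. For each slot $s$, draw $m$ independent scenarios conditional on the history of $\omega$ up to $t_s$. On each, run rounds $1,\ldots,r-1$ from the beginning with fresh random numbers, and compute its prices for round $r$. Let $\hat w_s$ be the average of their slot-$s$ blocks. Let $z_s^r$ maximize $\hat w_s\cdot z$ over $z\in Z$.
4. Set $S^r:=S^{r-1}+\phi(y^r)-z^r$.

The maximization in Step 3 is immediate. Each machine goes to its operation of highest estimated price, if that price is positive. A level coordinate is set to 1 if its estimated price is positive.

Step 3 uses nothing about $\omega$ except its history up to $t_s$. Consequently

$$\bar z_s:=\frac1k\sum_{r=1}^kz_s^r$$

can be computed at time $t_s$. The plans $y^r$ of the true scenario are not available then, and are used only in the analysis. We next show that $\bar z$ nevertheless predicts their average profile in all coordinates at once.

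**Lemma 5** *Let $\mathcal G$ be the event $\big\|\bar z-\frac1k\sum_r\phi(y^r)\big\|_\infty\le\alpha$. For every plan $y^*$ as in Lemma 2,*

$$\frac1k\sum_{r=1}^kEf(y^r)\le Ef(y^*)+\delta_0,\qquad P(\mathcal G^c)\le\delta_0/G.$$

**Proof:** Fix $r$, and let $\bar w_s:=E[w_s^r\mid\mathcal F_{t_s}]$. This expectation also averages over the random numbers of earlier rounds. Given $\mathcal F_{t_s}$, the samples in Step 3 are independent copies of $w_s^r$, and are independent of $w_s^r$ itself. Therefore

$$E[w_s^r\cdot z_s^r]=E[\bar w_s\cdot z_s^r],\qquad \sum_sE\|\hat w_s-\bar w_s\|_1\le Fe^B/\sqrt m\le1/k.$$

By (6), $E[w_s^r\cdot\phi_s(y^*)]=E[\bar w_s\cdot\phi_s(y^*)]$, and $\hat w_s\cdot(\phi_s(y^*)-z_s^r)\le0$. Since the coordinates of $\phi_s(y^*)-z_s^r$ lie in $[-1,1]$, it follows that

$$E\big[w^r\cdot(\phi(y^*)-z^r)\big]\le1/k.$$

Comparing $y^r$ with $y^*$ in Step 2 now gives

$$E\big[w^r\cdot(\phi(y^r)-z^r)\big]\le A(1+\lambda^2)^r\big(Ef(y^*)-Ef(y^r)\big)+1/k. \tag{9}$$

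Define $\Psi_r:=(1+\lambda^2)^{-r}E\sum_{j=1}^F\psi(\lambda S_j^r)$, so that $\Psi_0=F$. By (8) and (9),

$$\Psi_r\le\Psi_{r-1}+\lambda A\big(Ef(y^*)-Ef(y^r)\big)+1/k.$$

Summing over $r$ and substituting for $A$,

$$\Psi_k+\frac{F+1}{\delta_0}\cdot\frac1k\sum_rEf(y^r)\le F+1+\frac{F+1}{\delta_0}Ef(y^*).$$

Dropping $\Psi_k$ proves the first claim. Dropping the second term instead gives $\Psi_k\le(F+1)(1+G/\delta_0)$.

On $\mathcal G^c$, some coordinate has $|\lambda S_j^k|>B$, and hence $\psi(\lambda S_j^k)\ge e^B/2$. By Markov's inequality and the choice of $k$,

$$P(\mathcal G^c)\le2e^{\lambda^2k-B}\Psi_k=2e^{-\alpha^2k/4}\Psi_k\le\delta_0/G.\qquad\square$$

## 6 The Targets: The Form of the Control

Producing at the predicted shares would let errors of size $\alpha$ accumulate. We instead enlarge every share slightly, so that no operation falls behind, and use the level coordinates to keep it from running ahead.

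Let $\rho:=1-2\gamma-2\alpha$, and define the non-decreasing function

$$\chi(p):=\min\big\{1,\ \max\{0,(p-\gamma-\alpha)/\rho\}\big\}.$$

At time $t_s$, give operation $i$ the share and the target

$$\hat a_i(s):=\frac{\bar z_{s,i}+\alpha}{\rho},\qquad R_i(s):=y_i^0+\sum_q\chi(\bar z_{s,i,q}).$$

Each operation moves toward its target as far as its share and its supply permit. That is, $X(0):=y^0$ and

$$X_i(s+1):=\min\Big\{X_i(s)+\hat a_i(s)U_i(s),\ \ X_{i-1}(s+1),\ \ \max\{R_i(s),X_i(s)\}\Big\}. \tag{10}$$

The middle term is omitted for the first operation of a route.

**Lemma 6** *The array $X$ is a causal schedule of speed $1+\epsilon$. On the event $\mathcal G$,*

$$f(X)\le(1+\epsilon)\,\frac1k\sum_{r=1}^kf(y^r).$$

**Proof:** By induction on $s$, and on $i$ within a slot, $X$ is ordered and non-decreasing. It is causal by construction. By (7), the shares at a machine sum to at most

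$$\frac{1+K\alpha}{\rho}\le\frac{1+2\gamma}{1-4\gamma}\le1+\epsilon. \tag{11}$$

Now assume $\mathcal G$. Let $y_i^{(j)}(s)$ be the $j$-th largest of $y_i^1(s),\ldots,y_i^k(s)$. Taking the $j$-th largest preserves inequalities and commutes with adding a constant. Hence each array $y^{(j)}$ is again a plan. Define two trimmed averages, each of $\rho k$ plans:

$$\overline y:=\frac1{\rho k}\sum_{\gamma k<j\le(1-\gamma-2\alpha)k}y^{(j)},\qquad \underline y:=\frac1{\rho k}\sum_{(\gamma+2\alpha)k<j\le(1-\gamma)k}y^{(j)}.$$

We claim that

$$\underline y\le X\le\overline y. \tag{12}$$

Fix $i$ and $s$, and let $p_q$ be the fraction of the plans with $y_i^r(s+1)\ge q$. Then $y_i^{(j)}(s+1)\ge q$ exactly when $j\le kp_q$. So

$$\overline y_i(s+1)=y_i^0+\sum_q\chi(p_q+\alpha),\qquad \underline y_i(s+1)=y_i^0+\sum_q\chi(p_q-\alpha).$$

Since $|\bar z_{s,i,q}-p_q|\le\alpha$,

$$\underline y_i(s+1)\le R_i(s)\le\overline y_i(s+1). \tag{13}$$

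Sorting does not change the sum of the $k$ plans, and every sorted plan has non-negative increments. Therefore

$$\underline y_i(s+1)-\underline y_i(s)\le\frac1{\rho k}\sum_{r=1}^k\big[y_i^r(s+1)-y_i^r(s)\big]\le\hat a_i(s)U_i(s). \tag{14}$$

We prove (12) by the same double induction. The last term of (10) is at most $\overline y_i(s+1)$, by (13) and because $\overline y$ is non-decreasing. Each term of (10) is at least $\underline y_i(s+1)$: the first by (14), the second because $\underline y$ is ordered, and the third by (13). This establishes (12).

It remains to compare costs. Fix $s$, and let $e^r$, $e^{(j)}$, $\overline e$, $\underline e$ and $e^X$ be the surplus vectors of the corresponding arrays at $t_s$. Since $C$ is separable,

$$\bar C:=\frac1k\sum_rC(e^r)=\frac1k\sum_jC(e^{(j)}).$$

Convexity and non-negativity give $C(\underline e)\le\bar C/\rho$. The two trimmed averages differ by $2\alpha k$ terms at each end. Hence

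$$\overline e_i-\underline e_i\le\frac{2\alpha}{\rho}\Big(e_i^{(\gamma k+1)}-e_i^{(k-\gamma k)}\Big)\le\frac{2\alpha}{\rho\gamma k}\sum_{j=1}^k|e_i^{(j)}|.$$

The second inequality bounds the difference in parentheses by the mean of the $\gamma k$ largest values minus the mean of the $\gamma k$ smallest. Using (2), (12), (3) and (7),

$$C(e^X)\le C(\underline e)+\sum_ih_i^+(\overline e_i-\underline e_i)\le\frac{1+2\alpha\kappa/\gamma}{\rho}\,\bar C\le\frac{1+2\gamma}{1-4\gamma}\,\bar C\le(1+\epsilon)\bar C.$$

Summing over the slots, with the weights in $f$, completes the proof. □

## 7 Near-Optimal Control Through Minimum Cuts

Lemmas 1–6 combine to give the main result.

**Theorem 1** *Consider a system as in Section 2, with size bound $N$, at most $K$ operations per machine, and cost ratio $\kappa$. Let $\epsilon,\delta\in(0,1]$ and $\Theta:=K/\epsilon+\kappa/\epsilon^2$. The randomized control obtained from (10) and Lemma 3 is feasible at speed $1+\epsilon$ on every sample path, and its cost is at most*

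$$(1+\epsilon)J^*+\delta.$$

*Its shares and targets are computed on-line in a total of*

$$\exp\Big(O\big(\Theta^2\log^2(\Theta N/\delta)\big)\Big) \tag{15}$$

*steps, where the implied constant is absolute.*

**Proof:** Feasibility follows from Lemmas 3 and 6. Let $a$ be any non-randomized control feasible at speed 1, and let $y^*$ be its plan from Lemma 2. By Lemmas 5 and 6, and since $f\le G$,

$$Ef(X)\le(1+\epsilon)\big(Ef(y^*)+\delta_0\big)+GP(\mathcal G^c)\le(1+\epsilon)J(a)+5\delta_0.$$

Lemma 3 adds $\delta_0$. The construction does not depend on $a$, so we may take the infimum over $a$.

Let $\tau_r$ be the work needed to run $r$ rounds on one scenario. By Lemma 4, $\tau_r\le(nm+1)(\tau_{r-1}+p)$ for a polynomial $p$. Since $m/k^2$ is polynomial, $\log\tau_k=O(k\log(kN/\delta))$. The controller executes only Step 3 on the true history, so its work is $O(\tau_k)$. Finally, $k=O(\Theta^2\log(N/\delta))$. □

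The bound (15) remains quasi-polynomial when $K$, $\kappa$ and $1/\epsilon$ grow polylogarithmically. This lets us remove the margin whenever the optimal cost is not too sensitive to capacity.

**Corollary 1** *Under the assumptions of Theorem 1:*

*(a) Let $\theta\in(0,1)$. For every speed $v\in[1,2]$ outside a set of Lebesgue measure at most $\theta$, one obtains a control feasible at speed $v$ with cost at most $(1+\epsilon)J^*(v)+\delta$. The work is given by (15), with $\epsilon$ replaced by a number of order $\epsilon\theta/\log(N/\delta)$.*

*(b) Suppose $J^*(1-\theta)\le\Lambda J^*$ for given $\theta\in(0,1)$ and $\Lambda\ge1$. Then one obtains a control feasible at speed 1 with cost at most $(1+\epsilon)J^*+\delta$. The work is given by (15), with $\epsilon$ replaced by $\epsilon\theta/(3\Lambda)$.*

**Proof:** Apply Theorem 1 to the rates $v\mu/(1+\epsilon')$, with parameters $\epsilon'$ and $\delta/4$. The resulting control is feasible at speed $v$, and costs at most

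$$(1+\epsilon')J^*\big(v/(1+\epsilon')\big)+\delta/4.$$

For (a), the function $g(v):=\ln(J^*(v)+\delta/4)$ is non-increasing. Idling costs at most $G$, so $g$ varies by at most $\Gamma:=\ln(1+4G/\delta)$. Take $\epsilon':=\epsilon\theta/(8\Gamma)$. Then

$$\int_1^2[g(v-2\epsilon')-g(v)]\,dv\le2\epsilon'\Gamma,$$

so the integrand exceeds $\epsilon/4$ on a set of measure at most $\theta$. Elsewhere, since $v/(1+\epsilon')\ge v-2\epsilon'$, the cost is at most $e^{\epsilon/2}(J^*(v)+\delta/4)+\delta/4$. This proves (a).

For (b), take $v=1$ and $\epsilon':=\epsilon\theta/(3\Lambda)$. Averaging controls shows that $J^*(\cdot)$ is convex. Hence $J^*(1-\epsilon')\le(1+\epsilon/3)J^*$, and $(1+\epsilon/3)^2\le1+\epsilon$. □

**Example 1** *Markovian failures with an infinite horizon.*

Let each machine fail and be repaired independently, at exponential rates at most $N$. Let the demands be constant, and let $T=\infty$ with $\beta\ge1/N$. This is the model of [3], with many machines and part-types. Conditional simulation is immediate.

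At any speed up to 2, the cost rate at time $t$ is at most $2N^2(N^2+3Nt)$. So the cost after some $T'=O(N\log(N/\delta))$ is at most $\delta/2$, whatever the control. The expected number of jumps before $T'$ is at most $N^2T'$. Applying Theorem 1 on $[0,T']$ with $\delta/2$ gives the same cost guarantee and the same bound (15) for the infinite horizon. The same truncation works for any environment whose expected number of jumps up to time $t$ is polynomial in $N$ and $t$. □

## 8 Re-Entrant Lines Without a Margin

We now show that a margin of $1/N$ does not suffice. Interactive proofs were used to obtain PSPACE-hardness of approximation by Condon et al. [17]. The added difficulty here is that a fluid controller can split its effort among alternatives. We therefore use a protocol in which each test involves only two consecutive messages. The notation introduced in this section is local to it.

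Deciding the truth of a quantified Boolean formula is PSPACE-complete, even in conjunctive normal form with at most three literals per clause. We may also assume at most three occurrences per variable. To arrange this, replace the occurrences by new innermost existential variables, and tie these to the original variable by a cycle of implications.

The next lemma restates Shamir's protocol [18], in the form given by Shen [19].

**Lemma 7** *From such a formula one can construct, in polynomial time, a field $\mathbb F$ of polynomial size $q$ and a game of the following form. In round $j=0,\ldots,h$, a player chooses a message $g_j$ from a set $\Gamma_j$ of polynomial size. After each round $j=1,\ldots,h_0$, where $h_0<h$, an independent uniform challenge $r_j\in\mathbb F$ is revealed. The player wins if*

$$\mathrm{out}_{j-1}(g_{j-1})=\mathrm{in}_j(g_j)\quad\text{for }1\le j\le h. \tag{16}$$

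*The two sides of test $j$ are efficiently computable elements of $\mathbb F$. Together they depend on at most four challenges, all revealed before round $j$. If the formula is true, some strategy always wins. If it is false, every strategy wins with probability at most $1/2$.*

**Proof:** Let the variables be $\mathsf x_1,\ldots,\mathsf x_v$, with quantifiers $\mathsf Q_1,\ldots,\mathsf Q_v$. Represent clause $l$ by the polynomial $A_l:=1-\prod(1-\text{literal})$, where a negated variable is read as $1-\mathsf x_i$.

For a polynomial $P$, let $P|_0$ and $P|_1$ be its restrictions in $\mathsf x_i$. Define

$$\forall_iP:=P|_0P|_1,\qquad\exists_iP:=1-(1-P|_0)(1-P|_1),\qquad\mathsf L_iP:=(1-\mathsf x_i)P|_0+\mathsf x_iP|_1.$$

Let $O_1,\ldots,O_{h_0}$ be the sequence $\mathsf Q_1,\mathsf L_1,\mathsf Q_2,\mathsf L_1,\mathsf L_2,\ldots,\mathsf Q_v,\mathsf L_1,\ldots,\mathsf L_v$. Put $P_{h_0}:=\prod_lA_l$ and $P_{j-1}:=O_jP_j$. Each $P_j$ has degree at most three in each variable, and $P_0$ is the truth value of the formula. Take a prime $q\in[6h_0,12h_0]$.

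Let $\pi_0:=0\in\mathbb F^v$. Obtain $\pi_j$ from $\pi_{j-1}$ by setting the variable of $O_j$ to $r_j$. Round 0 has a single message, with $\mathrm{out}_0=1$. For $1\le j\le h_0$, a message is a polynomial $g$ of degree at most three in the variable of $O_j$, and

$$\mathrm{in}_j(g):=(O_jg)(\pi_{j-1}),\qquad\mathrm{out}_j(g):=g(r_j).$$

There is one further round for each clause $l$. Its message is an element $g\in\mathbb F$, with $\mathrm{in}(g):=gA_l(\pi_{h_0})$ and $\mathrm{out}(g):=g$. In the last round only $g=1$ is allowed. These further tests can all be passed exactly when $\mathrm{out}_{h_0}=P_{h_0}(\pi_{h_0})$.

For a true formula, the player wins by sending the restriction of $P_j$ to the coordinate line through $\pi_{j-1}$. For a false formula, $\mathrm{out}_0\ne P_0$. Whenever $\mathrm{out}_{j-1}\ne P_{j-1}(\pi_{j-1})$, a message passing test $j$ differs from that restriction. It then agrees with it at $r_j$ with probability at most $3/q$. So the player wins with probability at most $3h_0/q\le1/2$. □

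We express the game by linear inequalities in non-negative variables. Each variable has a *stage* $j$, and its value may depend only on the challenges revealed before round $j$.

Introduce $p_{j,g}$ at stage $j$, for $g\in\Gamma_j$. Introduce $\zeta_{l,a}$ at stage $l+1$, for $1\le l\le h_0$ and $a\in\mathbb F$. Require

$$\zeta_{l,r_l}=0, \tag{17}$$

$$\sum_gp_{j,g}\le1,\qquad\sum_gp_{j,g}\ge1. \tag{18}$$

Let $I_j$ index the challenges used by test $j$. For each $j\ge1$, each $a\in\mathbb F$, and each possible assignment $(\bar r_l)_{l\in I_j}$, require

$$\sum_{g:\,\mathrm{out}_{j-1}(g)\ne a}p_{j-1,g}+\sum_{g:\,\mathrm{in}_j(g)=a}p_{j,g}+\sum_{l\in I_j}\zeta_{l,\bar r_l}\ge1, \tag{19}$$

where out and in are evaluated at $\bar r$.

Call an inequality "sum $\le1$" a *packing*, and an inequality "sum $\ge1$" a *covering*. While some inequality has more than three terms, replace two of its terms $\xi_1+\xi_2$ by a new variable $\xi$, and introduce another new variable $\xi'$, as follows.

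- For a packing, add $\xi_1+\xi_2+\xi'\le1$ and $\xi+\xi'\ge1$. The new variables have the stage of that packing.
- For a covering, add $\xi_1+\xi_2+\xi'\ge1$ and $\xi+\xi'\le1$. The new variables have stage $h$.

The resulting *short system* has polynomial size. Each inequality has at most three variables, and the variables of a packing share one stage. Let $V$ be the number of variables, and note that $q,h\le V$.

**Lemma 8** *If the formula is true, there are values in $[0,1]$, respecting the stages, which always satisfy (17) and the short system. Suppose the formula is false, and non-negative values respecting the stages satisfy (17), and satisfy every short inequality to within a random error $\theta\ge0$. Then $E\theta\ge1/(12V^3)$.*

**Proof:** For a true formula, let $p_j$ be the indicator of the winning message, and let $\zeta_{l,a}:=1\{a\ne r_l\}$. If $\bar r$ is not the true assignment, a term $\zeta$ in (19) equals 1. Otherwise (19) follows from (16). At each replacement take $\xi:=\min(1,\xi_1+\xi_2)$ and $\xi':=1-\xi$.

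Now let the formula be false. Undoing a replacement adds at most $2\theta$ to the error. So (18) and (19) hold to within $\theta':=2V\theta$.

Normalize $p_j$ to a probability vector $\hat p_j$, using a fixed one if $p_j=0$. Then $\|\hat p_j-p_j\|_1\le\theta'$. At the true challenges, (17) and (19) give

$$\hat p_{j-1}(\mathrm{out}_{j-1}=a)-\hat p_j(\mathrm{in}_j=a)\le3\theta'\quad\text{for every }a.$$

Thus the laws of the two sides of test $j$ are within $3q\theta'$ in total variation.

Before round $j$, a player knows $\hat p_{j-1}$, $\hat p_j$ and both maps in test $j$. The player can therefore choose a coupling of $\hat p_{j-1}$ and $\hat p_j$ which minimizes the probability of failing this test, and draw $g_j$ from it conditionally on $g_{j-1}$. By induction, given all the challenges, $g_j$ has law $\hat p_j$, and test $j$ fails with probability at most $3q\theta'$. Lemma 7 gives $1/2\le3hq\,E\theta'\le6V^3E\theta$. □

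**Theorem 2** *Consider re-entrant lines with one part-type, constant demand, at most three operations per machine, zero holding costs, $c^-=1$ and $\beta=0$. Let all operations of a machine have the same rate. Let the rate vector be constant on unit intervals and independent between intervals, with explicitly listed distributions, and let $N$ be given in unary. It is PSPACE-hard to distinguish*

$$J^*(1)=0\qquad\text{from}\qquad J^*(1+1/N)\ge1/N.$$

**Proof:** Number the variables of the short system $\xi_1,\ldots,\xi_V$. Provide a *gate* machine for each variable, and a machine for each inequality.

The route consists of segments $1,\ldots,V$, in this order. Segment $\nu$ visits the gate of $\xi_\nu$, then the machines of the packings containing $\xi_\nu$, and then the machines of the coverings containing $\xi_\nu$. No machine is visited more than three times.

The first buffer of segment 1 is the raw supply. The first buffer of every other segment initially holds one unit, and the remaining internal buffers are empty. Set $T:=h+3$, $d:=V$, and the initial finished stock to $V(T-1)$.

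All rates are zero except as follows.

- On $[j,j+1)$, for $0\le j\le h$, the gates and packing machines of stage $j$ have rate 1. The exception is the gate of $\zeta_{j-1,r_{j-1}}$, if there is one, which has failed.
- On $[T-2,T-1)$, the covering machines have rate 3.
- On $[T-1,T]$, the gates and packing machines have rate $3V$. The machine of a covering $\sum_{\nu\in S}\xi_\nu\ge1$ has rate $\sum_{\nu\in S}\nu-1$.

The history is that generated by the rates. Thus, during $[j,j+1)$, the controller knows exactly the challenges revealed before round $j$.

Suppose the formula is true, and take the values from Lemma 8. Run the gate and packing operations of segment $\nu$ at rate $\xi_\nu$ during its stage. Run its covering operations at rate $\xi_\nu$ on $[T-2,T-1)$, and run all its operations at rate $\nu-\xi_\nu$ on $[T-1,T]$. The capacity constraints follow from (17) and the short system.

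Internal buffers are non-negative up to time $T-1$, and then move linearly to zero. The cumulative output at time $T-1+t$ is $\xi_V+t(V-\xi_V)\ge tV$. There is never a shortfall, so $J^*(1)=0$.

Suppose the formula is false, and consider any non-randomized control of speed $1+\epsilon$, where $\epsilon\le1/(72V^4)$. Define $\xi_\nu$ as the amount that has passed the gate and all packing operations of segment $\nu$ by the end of its stage. These values respect the stages, satisfy (17), and satisfy each packing to within $\epsilon$.

By time $T-1$, each covering operation of segment $\nu$ has processed at most $\xi_\nu$. Let $b$ be the shortfall at time $T$. The total output is at least $V-b$, and only $V-\nu$ units start downstream of segment $\nu$. So each operation of that segment has processed at least $\nu-b$ by time $T$. For a covering with index set $S$, it follows that

$$\sum_{\nu\in S}(\nu-b-\xi_\nu)\le(1+\epsilon)\Big(\sum_{\nu\in S}\nu-1\Big).$$

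Hence every short inequality holds to within $\theta:=3b+3V\epsilon$. Lemma 8 gives $Eb\ge1/(72V^3)$.

The shortfall starts at zero and grows at rate at most $V$, so its integral is at least $b^2/(2V)$. By Jensen's inequality, the cost is at least $1/(2\cdot72^2V^7)$. Choose $N$ to be a polynomial bound on the data which also exceeds $2\cdot72^2V^7$. □

Suppose a randomized algorithm could operate these lines at speed $1+1/N$, with cost at most some multiple of $J^*$ plus $1/(4N)$. Polynomially many simulated runs would separate the two cases, because costs are bounded by $G$. A quasi-polynomial algorithm of this kind would thus place PSPACE in randomized quasi-polynomial time. Likewise, the dependence on $\epsilon$ in (15) cannot be reduced to $\exp(\epsilon^{-o(1)})$ unless PSPACE has randomized subexponential algorithms.

## 9 Concluding Remarks

We have shown that, when the number of buffers per machine and the cost ratio are bounded, a small capacity margin makes near-optimal control of unreliable pull systems possible in quasi-polynomial time. The number of machines, the number of part-types and the lengths of the routes may all grow. Without the margin, approximation is PSPACE-hard in the worst case.

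The result has limitations. The bound (15) is far too large for direct use. It depends on the magnitudes of the data rather than their bit lengths, and is exponential in powers of $K$ and $\kappa$. We do not know whether this last dependence is necessary, or whether polynomial time is possible for fixed $K$, $\kappa$ and $\epsilon$.

We have not treated the long-run average cost, or failures that depend on machine usage. The hard instances of Section 8 use time-varying rates, and failures that are correlated within an interval. It remains open whether a margin is needed for independent, time-homogeneous Markovian machines.
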